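\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm d}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\title[Error of the expected Euler characteristic method]{The error of the expected Euler characteristic method for the largest eigenvalue:\\ Log-concave weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected Euler characteristic (EEC) method approximates the upper tail probability $p$ of the largest eigenvalue of an invariant real symmetric or Hermitian random matrix.
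For the classical random matrices, Kuriki found its relative error when first the matrix size and then the threshold tends to infinity.
We treat all log-concave weight functions, with no smoothness assumption and no prescribed order of limits.
For every matrix size and every threshold with $L=\log(1/p)>1$, the relative error is at most $p/\{2(L-1)\}$ in the real case and $p/\{(1-p)(L-1)^2\}$ in the Hermitian case.
These orders are optimal, and in the real case we find the best constant as $p\to0$.
When the size tends to infinity and the threshold exceeds the mean of the largest eigenvalue by a diverging number of standard deviations, we determine the error up to a factor $1+o(1)$, uniformly over log-concave weights.
The formula involves only the EEC itself and the means of the two extreme eigenvalues.
\end{abstract}

\maketitle

\section{Introduction}

Let $w\ge0$ be a weight function on $\R$ with positive integral and finite moments of all orders.
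We consider an $n\times n$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) random matrix $A$, $n\ge2$, whose density is proportional to $\prod_iw(\lambda_i)$.
Its eigenvalues $\lambda_1<\dots<\lambda_n$ have the law $\Pr_n^w$, where $\Pr_k^g$ denotes the law with density
\begin{equation}\label{density}
 \frac1{Z_k(g)}\prod_{i=1}^kg(t_i)\prod_{i<j}(t_j-t_i)_+^\beta ,\qquad Z_0(g)=1 .
\end{equation}
Most of our results assume that $w$ is log-concave.
This class contains the Gaussian matrices, the Wishart and multivariate beta matrices whose weights have nonnegative exponents, and the GOE conditioned to be positive definite.
It also allows corners and walls, and $w$ may depend on $n$ in any way.

The tail probability $p(x)=\Pr(\lambda_n>x)$ is the $p$-value of largest-root tests.
The expected Euler characteristic (EEC) method \cite{AT07} replaces it by $\widehat p(x)=\E[\chi(M_x)]$.
Here $M_x$ is the subset of projective space on which the Rayleigh quotient of $A$ is at least $x$.
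Extending \cite{KT01,KT08}, Kuriki \cite[Theorems 3.8 and 3.12]{Kur23} proved for every weight that $\widehat p(x)=\int_x^\infty\widehat f$, where
\begin{equation}\label{eec}
 \widehat f=\widehat\varphi_{n-1}w/\gamma_{n-1}\quad(\beta=1),\qquad
 \widehat f=\widehat\phi_{n-1}w/h_{n-1}\quad(\beta=2).
\end{equation}
The polynomials $\widehat\varphi_k(z)$ and $\widehat\phi_k(z)$ are the expectations of $\prod_i(z-t_i)^\beta$ under $\Pr_k^w$, and are explicit in terms of (skew-)orthogonal polynomials.
The constants $\gamma_k$ and $h_k$ equal $Z_{k+1}(w)/Z_k(w)$.

Our subject is the relative error
\[
 \Delta(x)=\frac{\widehat p(x)-p(x)}{p(x)} .
\]
Its smallness for a fixed manifold and $x\to\infty$ is studied in \cite{TTA05,KT08}.
For the classical matrices, \cite[Theorems 5.2 and 5.4]{Kur23} show that $\Delta$ has a limit $\Delta_\beta(s)$ as $n\to\infty$ with the Tracy--Widom variable $s$ fixed, and that
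\begin{equation}\label{kuriki}
 \Delta_1(s)\sim-\frac{s^{-9/4}e^{-\frac23s^{3/2}}}{2^5\sqrt\pi},\qquad
 \Delta_2(s)\sim\frac{s^{-9/2}e^{-\frac43s^{3/2}}}{2^{10}\pi}\qquad(s\to\infty).
\end{equation}
This iterated limit gives no bound for a given $n$.
It does not cover thresholds with $s$ growing with $n$, nor the other weights for which \eqref{eec} holds.

We remove these restrictions for log-concave weights.
Theorem \ref{thm:bound} gives an explicit bound of the order \eqref{kuriki} that is valid for every $n$.
Our main result, Theorem \ref{thm:main}, gives the exact asymptotics.
Put
\[
 a=\E[\lambda_1],\quad b=\E[\lambda_n],\quad\sigma^2=\Var(\lambda_n),\quad
 \cp(x)=\frac{b-a}{4(x-a)(x-b)} .
\]
The last quantity is the logarithmic capacity of the image of $[a,b]$ under $t\mapsto1/(x-t)$.
If $w$ is log-concave, $p(x)>0$, $n\to\infty$ and $(x-b)/\sigma\to\infty$, then
\[
 \widehat p(x)-p(x)\sim(-1)^\beta\cp(x)^\beta\iint_{x<u<v}(v-u)^\beta\widehat f(u)\widehat f(v)\,\dd u\,\dd v .
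\]
This one formula covers moderate, large and still larger deviations.
It yields \eqref{kuriki} without the Painlev\'e II equation.

To first order, the size of the error is the tail probability of the second largest eigenvalue, so work on upper tails is related.
The tail of the largest eigenvalue is found precisely in \cite{EKS16} for $\beta=2$ and a fixed analytic convex potential.
Moderate deviation estimates for the $k$th largest eigenvalue of the Hermite and Laguerre ensembles are given in \cite{Bas26}.
The representation of eigenvalue counts by independent variables in \cite{Nik26} implies $\Delta=O(p)$, but does not give the logarithmic factors or the constants.
Writing a tail probability as a ratio of normalizing constants is a standard device; see, e.g., \cite{BN12}.
Log-concavity of ordered eigenvalues and of their gaps has been exploited in \cite{BKM24,Joh26}.
Our main task is to evaluate the relevant ratio from convexity alone.

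Section \ref{sec:finite} presents the bounds for finite $n$.
Section \ref{sec:ratio} deals with the ratio of normalizing constants, and Section \ref{sec:asym} with the asymptotics.
The proofs are collected in Section \ref{sec:proofs}.

\section{Error bounds for a finite matrix size}\label{sec:finite}

\subsection{The two largest eigenvalues}
Let $N_x$ be the number of eigenvalues above $x$, and put $p_k(x)=\Pr(N_x\ge k)$.
By Morse theory \cite[Lemmas 2.1 and 2.3]{Kur23}, almost surely
\begin{equation}\label{morse}
 \chi(M_x)=\1(N_x\text{ is odd})\quad(\beta=1),\qquad\chi(M_x)=N_x\quad(\beta=2).
\end{equation}

\begin{lemma}\label{lem:second}
For any weight, $p_{k+1}\le p\,p_k$. Hence, when $p=p(x)<1$,
\[
 (1-p)p_2\le p-\widehat p\le p_2\quad(\beta=1),\qquad
 p_2\le\widehat p-p\le p_2/(1-p)\quad(\beta=2).
\]
\end{lemma}

Let $f$ be the density of $\lambda_n$, and $f_2(u,v)$ that of $(\lambda_{n-1},\lambda_n)$.
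For $u$ with $p(u)<1$, define
\[
 w_j(t)=w(t)(u-t)^{\beta j}\1(t<u),\qquad
 \kappa(u)=\frac{Z_n(w_0)Z_{n-2}(w_2)}{Z_{n-1}(w_1)^2}.
\]

\begin{lemma}\label{lem:pair}
For any weight and $t<u<v$ with $p(u)<1$,
\[
 f_2(u,v)=\theta\,\frac{\kappa(u)}{1-p(u)}(v-u)^\beta f(u)f(v),\quad\text{where}\quad
 (1-p(t))\Bigl(\frac{u-t}{v-t}\Bigr)^\beta\le\theta\le1 .
\]
Moreover, $\kappa(u)/(1-p(u))\le1/\E[(u-\lambda_n)_+^\beta]$.
\end{lemma}

\subsection{Bounds free of the dimension}
Put
\[
 I(x)=\iint_{x<u<v}(v-u)^\beta f(u)f(v)\,\dd u\,\dd v ,
\]
and let $\widehat I(x)$ be the same integral with $\widehat f$ in place of $f$.

\begin{theorem}\label{thm:bound}
Let $n\ge2$, $0<p=p(x)<1$ and $L=\log(1/p)$.

{\rm(i)} For any weight,
\[
 0\le(-1)^\beta(\widehat p-p)\le\frac{I(x)}{(1-p)^{\beta-1}\,\E[(x-\lambda_n)_+^\beta]} .
\]

{\rm(ii)} If $w$ is log-concave and $L>1$, then
\[
 -\frac{p}{2(L-1)}\le\Delta(x)\le0\quad(\beta=1),\qquad
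 0\le\Delta(x)\le\frac{p}{(1-p)(L-1)^2}\quad(\beta=2).
\]

{\rm(iii)} Let $\beta=1$. The supremum of $|\Delta(x)|L/p$ over all $n$, all log-concave $w$ and all $x$ with $0<p(x)\le\varepsilon$ tends to $1/8$ as $\varepsilon\to0$.
\end{theorem}

Thus, for every log-concave weight and every $n$, the relative error is below $1.4\%$ at $p=0.05$ and below $0.14\%$ at $p=0.01$.

\begin{remark}
Part (ii) fails for general weights.
Let $n=2$. Spread the masses $q$, $1-q$, $qR^{-\beta/2}$, $(1-q)R^{-\beta/2}$ over unit intervals centered at $1,-1,R,-R$, respectively.
As $R\to\infty$, there is one eigenvalue on each of the two scales, and their signs become independent.
At $x=0$ we get $p\to2q-q^2$ and $|\widehat p-p|\to q^2$, so that $|\Delta|\ge p/4$ in the limit, however small $q$ is.
\end{remark}

\section{Ratios of norms of (skew-)orthogonal polynomials}\label{sec:ratio}

Let $y=1/(u-t)$, and let $g(y)\dd y$ be the image of $(u-t)^{\beta(n-1)}w_0(t)\dd t$.
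Since $t_j-t_i=(y_j-y_i)(u-t_i)(u-t_j)$, this increasing change of variable gives
\begin{equation}\label{mobius}
 Z_{n-j}(w_j)=Z_{n-j}(g),\qquad Q_j:=\Pr_{n-j}^{w_j}\ \longmapsto\ \Pr_{n-j}^g\qquad(j=0,1,2).
\end{equation}
So $\kappa(u)$ is the ratio $\gamma_{n-1}/\gamma_{n-2}$ or $h_{n-1}/h_{n-2}$ for the single weight $g$.
In the real case, such a ratio is the integrated variance of the Euler characteristic.

\begin{lemma}\label{lem:var}
Let $\beta=1$, and consider $m\ge1$ points with any weight of bounded support.
With $\Phi(s)=\E[(-1)^{N_s}]$,
\[
 \frac{\gamma_m}{\gamma_{m-1}}=\int_\R\Var\chi(M_s)\,\dd s=\frac14\int_\R(1-\Phi(s)^2)\,\dd s .
\]
\end{lemma}

The ratio is therefore at most a quarter of the length of any interval that carries the weight.
The next lemma gives a condition for asymptotic equality.

\begin{lemma}\label{lem:parity}
Let $\beta=1$. Consider any sequence of laws $\Pr_m^w$ with $w$ log-concave and supported in $[0,1]$, such that $m\to\infty$ and $\E[t_m-t_1]\to1$.
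Then $\int_0^1\Phi^2\to0$.
\end{lemma}

In the Hermitian case, the ratio is the square of a recurrence coefficient.
Such coefficients are classically asymptotic to a quarter of the length of the spectrum for suitable weights \cite{LL01}.
Here, however, $g$ varies with $n$ and $u$, and need not be smooth or log-concave.
Both cases lead to the same answer.

\begin{proposition}\label{prop:ratio}
Let $\beta\in\{1,2\}$.
Along any sequence $(n,w,u)$ with $w$ log-concave, $n\to\infty$ and $(u-b)/\sigma\to\infty$, we have $\kappa(u)\sim\cp(u)^\beta$.
\end{proposition}

\section{Asymptotics when the matrix size and the threshold grow together}\label{sec:asym}

\begin{theorem}\label{thm:main}
Let $\beta\in\{1,2\}$. Consider any sequence $(n,w,x)$ such that $w$ is log-concave, $p(x)>0$, $n\to\infty$ and $(x-b)/\sigma\to\infty$.
Then $\widehat I(x)\sim I(x)$, and
\[
 (-1)^\beta\bigl(\widehat p(x)-p(x)\bigr)\sim\Pr(\lambda_{n-1}>x)\sim\cp(x)^\beta\,\widehat I(x).
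\]
\end{theorem}

Because the sequence is arbitrary, the convergence is uniform in $w$ and $x$. We do not obtain a rate.
The theorem also says that the corrected formula $\widehat p-(-1)^\beta\cp^\beta\widehat I$ has an error of smaller order than $\widehat p$.

For a fixed analytic potential, the integral can be evaluated.
Let $V$ be convex and satisfy (A1)--(A4) of \cite{BMP22}.
These conditions ask for real analyticity, a growth bound, and a regular equilibrium measure $\mu_V$ on one interval $[a_V,b_V]$.
Every convex polynomial of degree at least two qualifies.
For $x>b_V$, put
\[
 \nu_V(x)=\frac{V'(x)}2-\int\frac{\mu_V(\dd t)}{x-t}=r_V(x)\sqrt{(x-a_V)(x-b_V)} .
\]
The function $r_V$ is continuous and positive on $\R$, by convexity and \cite[(2.3), (2.5)]{BMP22}.

\begin{corollary}\label{cor:V}
Let $w=e^{-\beta nV/2}$ with $V$ as above. If $n\to\infty$, $x$ is bounded and $n^{2/3}(x-b_V)\to\infty$, then
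\[
 \Delta(x)\sim(-1)^\beta\,\frac\beta2\left(\frac{b_V-a_V}{4\beta n\,\nu_V(x)(x-a_V)(x-b_V)}\right)^{\beta}\widehat p(x).
\]
In particular, let $s=\bigl(n\,r_V(b_V)\sqrt{b_V-a_V}\bigr)^{2/3}(x-b_V)$. For $1\ll s\ll n^{2/3}$,
\begin{equation}\label{edge}
 \Delta(x)\sim-\frac{\widehat p(x)}{8s^{3/2}}\quad(\beta=1),\qquad
 \Delta(x)\sim\frac{\widehat p(x)}{64s^{3}}\quad(\beta=2).
\end{equation}
\end{corollary}

\begin{remark}
For quadratic $V$ and fixed $s$, the limit of $\widehat p$ is given in \cite[Theorem 5.2]{Kur23}.
As $s\to\infty$, that limit is asymptotic to $e^{-\frac23s^{3/2}}/(4\sqrt\pi s^{3/4})$ for $\beta=1$ and to $e^{-\frac43s^{3/2}}/(16\pi s^{3/2})$ for $\beta=2$.
Letting $n$ grow fast enough with $s$ in \eqref{edge}, we recover \eqref{kuriki}.
Along such sequences, $|\Delta|\sim p/(12L)$ and $\Delta\sim p/(36L^2)$, respectively.
Hence both orders in Theorem \ref{thm:bound}(ii) are optimal.
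\end{remark}

\section{Proofs}\label{sec:proofs}

The letters $c,C$ denote positive constants. They may depend on objects declared fixed, but not on the number of points or the weight.

If $g$ is log-concave, so is the density \eqref{density}.
By Pr\'ekopa's theorem \cite{Pre73}, every nonconstant affine function $X$ of the points then has a log-concave density and a log-concave tail function.
By Borell's lemma \cite{Bor74}, $\E|X|^k\le C_k(\E|X|)^k$ for log-concave $X$, and a tight family of such variables has bounded moments.

\subsection{Proofs of Lemmas \ref{lem:second} and \ref{lem:pair}}
The kernel $(t-s)_+^\beta$ is totally positive of order two, so \eqref{density} is log-supermodular.
Hence the FKG inequality holds: coordinatewise nondecreasing functions are nonnegatively correlated \cite{KR80}.
We write $\preceq$ for the coordinatewise stochastic order.

\begin{lemma}\label{lem:order}
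{\rm(i)} If $r\ge0$ is nondecreasing on $\{g>0\}$, then $\Pr_k^g\preceq\Pr_k^{rg}$. If $r$ is nonincreasing, the order is reversed.

{\rm(ii)} $\Pr_k^g$ lies between the laws of the lowest $k$ and the highest $k$ points of $\Pr_{k+j}^g$.

{\rm(iii)} $\Pr(\lambda_{n-k}>t\mid\lambda_{n-k+1},\dots,\lambda_n)\le p(t)$ for $1\le k<n$.
\end{lemma}

\begin{proof}
Part (i) is the FKG inequality for $\prod_ir(t_i)$.
Conditioning on the lowest points multiplies the weight of the others by a nondecreasing function, and conditioning on the highest points multiplies it by a nonincreasing one. This gives (ii).
It also shows that the conditional law in (iii) is dominated by $\Pr_{n-k}^w$, whose top point is dominated by $\lambda_n$ by (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Lemma \ref{lem:order}(iii) gives $p_{k+1}\le p\,p_k$.
By \eqref{morse}, $p-\widehat p=p_2-p_3+\cdots$ for $\beta=1$, and $\widehat p-p=p_2+p_3+\cdots$ for $\beta=2$.
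\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Write $Q_j[\,\cdot\,]$ for expectation under $Q_j$, and $Z=Z_n(w)$.
The function $r(s)=((v-s)/(u-s))^\beta\ge1$ increases on $s<u$. Put $\Pi=\prod_ir(t_i)$.
From \eqref{density},
\[
 1-p(u)=Z_n(w_0)/Z,\qquad f(u)=w(u)Z_{n-1}(w_1)/Z,
\]
\[
 f_2(u,v)=w(u)w(v)(v-u)^\beta Z_{n-2}(w_2)\,Q_2[\Pi]/Z .
\]
Thus the asserted formula holds with $\theta f(v)=w(v)Z_{n-1}(w_1)Q_2[\Pi]/Z$.
On the other hand, for $H\ge0$,
\[
 w(v)Z_{n-1}(w_1)\,Q_1[\Pi H(t_{n-1})]/Z=f(v)\,\E[H(\lambda_{n-1})\1(\lambda_{n-1}<u)\mid\lambda_n=v].
\]
By \eqref{mobius} and Lemma \ref{lem:order}(ii), $Q_1[\Pi/r(t_{n-1})]\le Q_2[\Pi]\le Q_1[\Pi]$.
Taking $H=1$ gives $\theta\le1$.
Taking $H=1/r$ and using Lemma \ref{lem:order}(iii) gives $\theta\ge(1-p(t))/r(t)$.

For the last assertion we use the variable $y$. Define functions of $y_2,\dots,y_{n-1}$ by
\[
 H_-=\int\prod_{i=2}^{n-1}(y_i-s)_+^\beta\,g(s)\dd s,\qquad
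 H_+=\int\prod_{i=2}^{n-1}(s-y_i)_+^\beta\,g(s)\dd s .
\]
The first is nondecreasing and the second is nonincreasing. Both have mean $Z_{n-1}(g)/Z_{n-2}(g)$ under $Q_2$.
Since $(u-t_n)(y_n-y_1)\le1$, integration over $y_1$ and $y_n$ and the FKG inequality give
\[
 Z_n(g)\,Q_0[(u-t_n)^\beta]\le Z_{n-2}(g)\,Q_2[H_-H_+]\le Z_{n-1}(g)^2/Z_{n-2}(g).
\]
Finally, $Q_0[(u-t_n)^\beta]=\E[(u-\lambda_n)_+^\beta]/(1-p(u))$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:var} and Theorem \ref{thm:bound}}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Call the weight $w$.
By \eqref{eec} and \eqref{morse}, $\Var\chi(M_s)=(1-\Phi^2)/4$ and $\Phi'=2\widehat\varphi_{m-1}w/\gamma_{m-1}$.
Let $q$ be a polynomial of degree at most $m$, with coefficient $q_m$ at $s^m$.
In $Z_m\int q(s)\Phi(s)w(s)\dd s$, arrange $s$ and the $m$ points in increasing order as $t_0<\dots<t_m$. The integrand becomes
\[
 \prod_iw(t_i)\prod_{i<j}(t_j-t_i)\sum_{i=0}^m\frac{q(t_i)}{\prod_{j\ne i}(t_i-t_j)} .
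\]
The sum equals $q_m$ by Lagrange interpolation. Therefore
\begin{equation}\label{orth}
 \int q\,\Phi\,w=\gamma_mq_m .
\end{equation}
Taking $q=s\widehat\varphi_{m-1}$ and integrating by parts, we obtain
\[
 2\gamma_m/\gamma_{m-1}=\int s\,\Phi\Phi'\,\dd s=\frac12\int(1-\Phi^2)\,\dd s .\qedhere
\]
\end{proof}

By \eqref{orth}, $\Phi$ has at least $m$ sign changes, so $\Phi'$ has at least $m-1$.
Hence the zeros of $\widehat\varphi_{m-1}$ are real and simple, and lie in the convex hull of the support.

\begin{proof}[Proof of Theorem \ref{thm:bound}]
(i) Integrating Lemma \ref{lem:pair} over $x<u<v$ gives $p_2\le I(x)/\E[(x-\lambda_n)_+^\beta]$. Now apply Lemma \ref{lem:second}.

(ii) The function $-\log p(t)$ is convex. Let $\nu>0$ be its slope at $x$.
Then $p(u+r)\le p(u)e^{-\nu r}$ for $u\ge x$ and $r\ge0$. As $\beta!=\beta$,
\begin{equation}\label{Ibound}
 I(x)=\int_x^\infty f(u)\int_0^\infty\beta r^{\beta-1}p(u+r)\,\dd r\,\dd u\le\frac{\beta p^2}{2\nu^\beta}.
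\end{equation}
Also $-\log p(\lambda_n)\ge L+\nu(\lambda_n-x)$, and the left side has mean $1$. Thus $\nu(x-b)\ge L-1$.
By Jensen's inequality, $\E[(x-\lambda_n)_+^\beta]\ge((L-1)/\nu)^\beta$. Substitute these bounds into (i).

(iii) Choose $x'<x$ with $p(x')=1/L$, and let $u\ge x$.
Restrict the weights $w_j$ to $t<x'$.
This multiplies $Z_n(w_0)$ by $(1-1/L)/(1-p(u))$, and does not increase $Z_{n-1}(w_1)$.
It multiplies $Z_{n-2}(w_2)$ by at least $1-1/L$, by Lemma \ref{lem:order}.
The restricted $g$ is supported in $[0,1/(u-x')]$, so Lemma \ref{lem:var} yields
\[
 \frac{\kappa(u)}{1-p(u)}\le\frac1{4(1-1/L)^2(x-x')}.
\]
Convexity gives $\nu(x-x')\ge L-\log L$.
With \eqref{Ibound} we get
\[
 |\Delta|\le\frac{p}{8(1-1/L)^2(L-\log L)} .
\]

For the lower bound we use Theorem \ref{thm:main}, whose proof does not depend on (iii).
Fix $x>0$ and take $w(t)=e^{-Mt_+}\1(t>-1)$.
Let $M\to\infty$ with $n$ fixed.
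On $u>0$, the function $e^{Mu}f(u)$ converges locally uniformly to a positive polynomial, and is $O((1+u)^{n-1})$ uniformly in $M$.
Hence $L\sim Mx$ and $I(x)\sim p^2/(2M)$.
Also $a,b,\sigma$ converge to their values for the uniform weight on $[-1,0]$.
These values tend to $-1,0,0$ as $n\to\infty$, because the limiting spectral law of this Jacobi ensemble is the arcsine law.
If $M$ grows fast enough with $n$, Theorem \ref{thm:main} therefore gives $|\Delta|L/p\to1/(8(1+x))$, while $p\to0$. Now let $x\downarrow0$.
\end{proof}

\subsection{Gap estimates and proof of Lemma \ref{lem:parity}}
Consider $\Pr_m^w$ with $w$ log-concave and $m\ge3$. Put
\[
 D_i=t_{i+1}-t_i,\qquad\bar t_i=\frac{t_i+t_{i+1}}2,\qquad S_i=\sum_{l\ne i,i+1}(\bar t_i-t_l)^{-2}.
\]
Let $\G_i$ be the $\sigma$-field generated by $\bar t_i$ and the $t_l$, $l\ne i,i+1$.

\begin{lemma}\label{lem:gap}
{\rm(i)} $\Pr(S_iD_i^2\ge s\mid\G_i)\le3e^{-s/8}$.

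{\rm(ii)} $\Var(D_i^k\mid\G_i)\ge c\,\E[D_i^{2k}\mid\G_i]$ for $k=1,2$.

{\rm(iii)} $\E D_i\le C\,\E D_{i\pm1}$ and $\E D_i\le Cm^{-1/2}\,\E[t_m-t_1]$.

{\rm(iv)} $c\,\E D_{m-1}\le\Var(t_m)^{1/2}\le C\,\E D_{m-1}$.
\end{lemma}

\begin{proof}
Given $\G_i$, the variable $r=D_i/2$ has density proportional to
\[
 r^\beta\,w(\bar t_i-r)w(\bar t_i+r)\prod_{l\ne i,i+1}\Bigl(1-\frac{r^2}{(\bar t_i-t_l)^2}\Bigr)_+^\beta .
\]
The product of the two weights is even and log-concave, hence nonincreasing in $r>0$.

(i) The function $(1-s)_+e^s$ is nonincreasing on $s\ge0$. So the density is $r^\beta e^{-\beta S_ir^2}$ times a nonincreasing function.
Thus $\beta S_ir^2$ is dominated by a gamma variable of shape $(\beta+1)/2$. Apply Markov's inequality to its exponential moment of order $1/2$.

(ii) The density is a mixture of densities proportional to $r^\beta\1(r<R)$. For each of these the claim holds by scaling.

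(iii) Let $R=t_{i+2}-\bar t_i=r+D_{i+1}$.
Then $r/R$ is conditionally dominated by the law with density proportional to $s^\beta(1-s^2)_+^\beta$ on $s>0$.
Hence $\E r\le(1-c)(\E r+\E D_{i+1})$. The other neighbor is treated in the same way.
The second bound follows from $\E[D_i\mid\G_i]\le CS_i^{-1/2}$ and $S_i\ge(m-2)/(t_m-t_1)^2$.

(iv) The lower bound follows from (ii).
Let $t_m'$ be an independent copy of $t_m$. Lemma \ref{lem:second} gives
\[
 \E D_{m-1}=\int(p-p_2)\ge\int p(1-p)=\tfrac12\E|t_m-t_m'| ,
\]
and Borell's lemma gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
We show that $\Phi$ varies little on intervals that contain many points, and that it cannot stay away from zero on such an interval.
Fix a compact interval $J\subset(0,1)$.

(I) \emph{Gaps.}
Consider $k$ points with any log-concave weight $e^{-V}$. Suppose that $V(s)-Ms$ is nondecreasing on $s>t$, where $M>0$.
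Two applications of Lemma \ref{lem:order}(i) dominate the points by those for the weight $e^{-Ms}\1(s>t)$, unless there is no mass above $t$.
The latter are shifted and scaled eigenvalues of a $k\times k$ real Wishart matrix with $k+1$ degrees of freedom, whose norm has mean $O(k)$. Hence
\begin{equation}\label{laguerre}
 \E[(t_k-t)_+]\le Ck/M .
\end{equation}
Suppose that $V(s)-Ss^2/2$ is convex, and let $t_*$ minimize $V$ on the closure of its domain.
Apply \eqref{laguerre} with $t=t_*+\sqrt{k/S}$ and $M=\sqrt{kS}$, and then reflect. This gives $\E[t_k-t_1]\le C\sqrt{k/S}$.

Return to the given law. Conditionally on the other points, $t_i,\dots,t_{i+k}$ satisfy the last assumption with $S=m-k-1$, because all distances are at most $1$.
So $\E[t_{i+k}-t_i]\le C\sqrt{k/m}$, the case $k\ge m/3$ being trivial.
The function $(x_l)\mapsto(\sum x_l^{-2})^{-1/2}$ is concave on the positive orthant. By Lemma \ref{lem:gap}(i),
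\[
 \E D_i\le C\,\E S_i^{-1/2}\le C\Bigl(\sum_{l\ne i,i+1}\frac m{|l-i|}\Bigr)^{-1/2}\le\frac C{\sqrt{m\log m}} .
\]
Since $\E D_i^2\le C(\E D_i)^2$ and $\sum D_i\le1$,
\begin{equation}\label{gapsum}
 \E\sum_iD_i^2\le C(m\log m)^{-1/2}.
\end{equation}

(II) \emph{Variation of $\Phi$.}
Write $w=e^{-V}$. Fix a smooth function $\omega\ge0$ with compact support in $(0,1)$ and equal to $1$ on $J$.
For large $m$, $V$ is finite near that support.
Since $\E t_1\to0$ and $\E t_m\to1$, \eqref{laguerre} and its reflection give $|V'|\le Cm$ there.

Let $z_1,\dots,z_{m-1}$ be the zeros of $\widehat\varphi_{m-1}$.
Then $\Phi''=\Phi'\{\sum_i(s-z_i)^{-1}-V'\}$ almost everywhere on the support of $\omega$.
By \eqref{orth}, $\int\Phi\Phi'/(s-z_i)\,\dd s=0$ for each $i$.
Integration by parts therefore gives
\[
 \int_0^1\omega\,\Phi'^2=\int_0^1\Phi\Phi'H,\qquad
 H(s)=\omega(s)V'(s)-\omega'(s)-\sum_i\frac{\omega(s)-\omega(z_i)}{s-z_i}.
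\]
The total variation of $H$ on $[0,1]$ is $O(m)$, because $V'$ is monotone and the divided differences are uniformly Lipschitz.
As $\Phi^2=1$ at $0$ and $1$,
\begin{equation}\label{energy}
 \int_J\Phi'^2\le\frac12\int_0^1(1-\Phi^2)\,\dd H\le Cm .
\end{equation}

(III) \emph{Intervals on which $\Phi$ is large.}
We use a known fact: $N_s$ is distributed as a sum of $m$ independent Bernoulli variables, with parameters $\pi_i(s)$ continuous in $s$.
It is proved in \cite[Theorem 1.1]{Nik26} for all weights that are continuous and positive on an open interval. There the case $\beta=1$ is traced to work of Purbhoo and of Alishahi and Barzegar.

For completeness, here is a short argument for $\beta=1$.
By approximation, let $w$ vanish near $s$ and have mass on both sides.
Form $\widehat\varphi_m$ for the weight
\[
 w(t)\{(1-\tau)\1(t<s)+\tau\1(t>s)\}/|t-s| .
\]
Each of its $m$ simple real zeros crosses $s$ as $\tau$ runs from $0$ to $1$.
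Its value at $s$ is a positive multiple of $\E[(-\tau/(1-\tau))^{N_s}]$. So $\E[z^{N_s}]$ has $m$ negative zeros.
The $\pi_i(s)$ are continuous because they are the zeros of the monic polynomial $\E[z^{m-N_s}(z-1)^{N_s}]$.

Now $\Phi=\prod_i(1-2\pi_i)$. Fix $\delta\in(0,1)$.
On an interval where $|\Phi|\ge\delta$, the number $k$ of parameters above $1/2$ is constant, and
\[
 |\E N_s-k|\le\sum_i\min(\pi_i,1-\pi_i)\le-\tfrac12\sum_i\log|1-2\pi_i|\le\tfrac12\log(1/\delta).
\]
Such an interval thus contains at most $\log(1/\delta)$ points on average.

(IV) \emph{Conclusion.}
Divide $J$ into cells of equal length $\ell\asymp m^{-1/2}(\log m)^{-1/4}$.
A cell on which $\Phi$ oscillates by more than $\delta$ contributes at least $\delta^2/\ell$ to \eqref{energy}.
These cells have total length $O(m\ell^2)=o(1)$.

Next take a cell on which $|\Phi|\ge\delta$.
For large $m$, with probability at least $1/4$, it lies in $[t_1,t_m]$ and contains at most $2\log(1/\delta)$ points.
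In that event, the squared lengths of its intersections with the gaps sum to at least $c\ell^2$.
By \eqref{gapsum}, these cells have total length $O(\ell^{-1}(m\log m)^{-1/2})=o(1)$.

On all other cells $|\Phi|\le2\delta$. Since $J$ and $\delta$ are arbitrary and $|\Phi|\le1$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ratio}}

\begin{proof}[Reduction to the unit interval]
Let $\ell=\min(u-b,b-a)$.
By Lemma \ref{lem:gap}(iii), (iv) and reflection, the standard deviations of $\lambda_1$ and $\lambda_n$ and all mean gaps are $O(n^{-1/2}(b-a))$.
In particular $\sigma=o(\ell)$.
The same lemma gives $\E[\lambda_n-\lambda_{n-j}]=O(\sigma)$ for fixed $j$. Put
\[
 a'=a-n^{-1/4}(b-a),\qquad b'=b+\sqrt{\sigma\ell},\qquad\xi(t)=\frac{y(t)-y(a')}{y(b')-y(a')}.
\]
Then $y(b')-y(a')\sim4\cp(u)$, and all eigenvalues lie in $[a',b']$ with probability tending to $1$.

The law $Q_0$ is $\Pr_n^w$ conditioned on an event of probability $1-o(1)$.
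By \eqref{mobius} and Lemma \ref{lem:order}(ii), the $i$th point of $Q_j$ lies stochastically between the $i$th and $(i+j)$th points of $Q_0$.
So restricting $w_j$ to $[a',b']$ changes $Z_{n-j}(w_j)$ by a factor $1+o(1)$.

Let $m=n-1$ and $W=w_1\1_{[a',b']}$, which is log-concave.
Let $\tilde g$ be the weight on $[0,1]$ obtained as the image of $(u-t)^{\beta(m-1)}W(t)\dd t$ under $\xi$. Then
\[
 \kappa(u)\sim(4\cp(u))^\beta R,\qquad R=\frac{Z_{m+1}(\tilde g)Z_{m-1}(\tilde g)}{Z_m(\tilde g)^2},
\]
and we must prove that $R\to4^{-\beta}$.

From now on the points have the law $\Pr_m^W$, whose image under $\xi$ is $\Pr_m^{\tilde g}$.
On $[a',b']$ we have $\xi(t)\le(t-a')/(b'-a')$ and $1-\xi(t)\le C(b'-t)/\ell$. The estimates above therefore give
\begin{equation}\label{ends}
 \xi(t_1)\to0,\qquad\xi(t_{m-j})\to1\qquad\text{in probability, for each fixed }j\ge0 .
\end{equation}
Rescale so that $u-b'=1$. With $\eta=y(b')-y(a')\in(0,1)$, we then have on $[a',b']$
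\[
 y=1-\eta+\eta\xi,\qquad\xi\le y\le1,\qquad\xi'=y^2/\eta .
\]

For a fixed compact interval $J\subset(0,1)$ of positive length, write $J^*=\xi^{-1}(J)$.
On $[\min J^*,b']$, the derivative $\xi'$ varies by a bounded factor. We claim that
\begin{equation}\label{fill}
 \text{the number of points in $J^*$ tends to infinity in probability.}
\end{equation}
By subdividing $J$, it suffices to show that $J^*$ is empty with probability $o(1)$.
Suppose that it is empty, that $t_1$ lies below it, and that exactly $j$ points lie above it. Put $i=m-j$.
The $j-1$ points above $t_{i+1}$ are within $CD_i$ of $\bar t_i$, so $S_iD_i^2\ge c(j-1)$.
By Lemma \ref{lem:gap}(i), this has probability at most $Ce^{-cj}$.
Sum over $j>j_0$, use \eqref{ends} for the remaining cases, and let $j_0\to\infty$.
\end{proof}

\begin{proof}[Real symmetric case]
Fix $J$ and condition on the points outside $J^*$.
The points inside form an ensemble with the log-concave weight $W(t)\prod_l|t-t_l|\,\1_{J^*}(t)$, the product being over the outside points.
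By \eqref{fill} for subintervals of $J$, their number tends to infinity in probability, and their conditional mean range divided by $|J^*|$ tends to $1$ in probability.
Since Lemma \ref{lem:parity} holds for every sequence, it applies to these conditional laws. With Jensen's inequality it gives
\[
 \frac1{|J^*|}\int_{J^*}\bigl(\E[(-1)^{N_t}]\bigr)^2\dd t\to0 .
\]
As $\xi'$ varies by a bounded factor, the function $\Phi$ of $\Pr_m^{\tilde g}$ satisfies $\int_J\Phi^2\to0$.
The interval $J$ is arbitrary, so $R\to1/4$ by Lemma \ref{lem:var}.
\end{proof}

\begin{proof}[Hermitian case]
We use Freud's (string) equations and the Toda equations.
The idea that convexity of the potential controls Jacobi parameters appears, in another form, in \cite{KRV16}.

For each member of the sequence, $R$ and $\Pr_m^W$ depend continuously on $W\in L^1[a',b']$.
Convolve $W$ with a narrow Gaussian and multiply by a log-concave cutoff.
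In this way we may assume that $W=e^{-V}$ is $C^1$ on $\R$ and positive exactly on $(a',b')$.

For $|\tau|\le1$, orthonormalize the functions $\xi^k\{e^{\tau\xi}(u-t)^{2(m-1)}W\}^{1/2}$, $k\ge0$, in $L^2(\dd t)$.
Call the results $\psi_k$, and write $H_{jk}=\int H\psi_j\psi_k$ for a function $H$. Then
\begin{equation}\label{rec}
 \xi\psi_k=A_{k+1}\psi_{k+1}+B_k\psi_k+A_k\psi_{k-1},\qquad0<A_k\le1,\quad0\le B_k\le1,
\end{equation}
and $R=A_m^2$ at $\tau=0$.

The determinantal process with kernel $\sum_{j<k}\psi_j(s)\psi_j(t)$ is the $k$-point ensemble with weight $e^{-V_k}=e^{\tau\xi}(u-t)^{2(m-k)}W$.
For this process, \eqref{rec} gives
\begin{equation}\label{cov}
 \E\sum_iH(t_i)=\sum_{j<k}H_{jj},\qquad\Cov\Bigl(\sum_iH(t_i),\sum_i\xi(t_i)\Bigr)=A_kH_{k,k-1}.
\end{equation}
Let $\Lambda=\sum_{j<m}(y^2)_{jj}$ at $\tau=0$. Then $\Lambda\le m$, and $\Lambda\to\infty$ by \eqref{ends}.
By \eqref{cov}, the $\tau$-derivative of this sum is at most $1$ in absolute value.
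Put $K=\lfloor\Lambda^{1/3}\rfloor$.

(I) \emph{String equations.}
The Vandermonde factor is invariant under a common translation of the points.
Hence $\E[H\sum_iV_k'(t_i)]=\E[\sum_i\partial_iH]$ for smooth symmetric $H$.
Taking $H=1$ and $H=\sum_i\xi(t_i)$ gives
\[
 \sum_{j<k}(V_k')_{jj}=0,\qquad A_k(V_k')_{k,k-1}=\frac1\eta\sum_{j<k}(y^2)_{jj},
\]
where $V_k'=V'+2(m-k)y-\tau y^2/\eta$.
The first equation, for $k$ and $k+1$, gives
\[
 (V')_{kk}=2\sum_{j<k}y_{jj}-2(m-k-1)y_{kk}+\tau(y^2)_{kk}/\eta .
\]
Define the nondecreasing function $U=(\eta/\Lambda)(V'-2\sum_{j<m}y_{jj})$.
Uniformly for $|k-m|\le2K+2$ and $|\tau|\le1$, we obtain
\begin{equation}\label{string}
 U_{kk}=O(K/\Lambda),\qquad A_kU_{k,k-1}=1+O(K/\Lambda),\qquad(U\xi)_{kk}=2+O(K/\Lambda).
\end{equation}
The third relation follows from the first two and \eqref{rec}.

(II) \emph{Slow variation.}
Let $\omega_k$ be $1$ for $|k-m|\le K$, $0$ for $|k-m|\ge2K$, and linear in between.
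Put $F(s,t)=\sum_k\omega_k\psi_k(s)\psi_{k+1}(t)$ and $\rho_k=A_{k+1}/A_k$.
Since $U$ and $\xi$ are both nondecreasing,
\begin{align*}
 0&\le\iint(U(s)-U(t))(\xi(s)-\xi(t))F(s,t)^2\,\dd s\,\dd t\\
 &=\sum_k\omega_k^2\{(U\xi)_{kk}+(U\xi)_{k+1,k+1}\}-\sum_{j,k}\omega_j\omega_k\{U_{jk}\xi_{j+1,k+1}+\xi_{jk}U_{j+1,k+1}\}.
\end{align*}
The matrix $(\xi_{jk})$ is tridiagonal, so \eqref{string} evaluates every term. We get
\[
 (1-CK/\Lambda)\sum_k\omega_k\omega_{k-1}(\rho_k+\rho_k^{-1})\le2\sum_k\omega_k^2+CK^2/\Lambda ,
\]
and hence
\[
 \sum_k\omega_k\omega_{k-1}(\rho_k+\rho_k^{-1}-2)\le\sum_k(\omega_k-\omega_{k-1})^2+CK^2/\Lambda\le C/K .
\]
Thus $\log\rho_k=O(K^{-1/2})$ for $|k-m|<K$ and $|\tau|\le1$.

The Toda equations are $\partial_\tau\log A_k^2=B_k-B_{k-1}$ and $\partial_\tau B_k=A_{k+1}^2-A_k^2$.
They show that $\partial_\tau^2\log\rho_k=O(K^{-1/2})$ for $|k-m|<K-1$.
From now on $\tau=0$. Taylor's formula gives
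\[
 B_{k+1}-2B_k+B_{k-1}=2\,\partial_\tau\log\rho_k=O(K^{-1/2}).
\]
Sum over $\lfloor K^{1/4}\rfloor$ steps and use $0\le B_k\le1$. This yields $B_{k+1}-B_k=O(K^{-1/4})$ for $|k-m|\le K/2$.

Pass to a subsequence along which $A_m\to A_\infty$ and $B_m\to B_\infty$.
Then $A_k\to A_\infty$ and $B_k\to B_\infty$ uniformly for $|k-m|\le K^{1/8}$.
Testing $0\le\xi\le1$ on long sums $\sum_k(\pm1)^k\psi_k$ shows that
\[
 [B_\infty-2A_\infty,B_\infty+2A_\infty]\subset[0,1].
\]
It remains to exclude $A_\infty<1/4$.

(III) \emph{Identification of the limit.}
Suppose that $A_\infty<1/4$. Fix a compact interval $J\subset(0,1)$ on which $|s-B_\infty|>2A_\infty$.
Let $e_k\le1$ be the norm of $\psi_k$ in $L^2(J^*)$.
By \eqref{rec}, eventually $e_k\le(1-c)\max(e_{k-1},e_{k+1})$ for $|k-m|\le K^{1/8}-1$.
Iterating, $e_m+e_{m-1}\le Ce^{-cK^{1/8}}$.

Let $\zeta$ map $J^*$ affinely onto $[0,1]$. Put $H=\zeta(1-\zeta)\1_{J^*}$ and $T=\sum_iH(t_i)$.
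Then $|H(s)-H(t)|\le C|\xi(s)-\xi(t)|$, and the Christoffel--Darboux formula gives
\begin{equation}\label{small}
 \Var T=\frac12\iint(H(s)-H(t))^2\Bigl(\sum_{j<m}\psi_j(s)\psi_j(t)\Bigr)^2\dd s\,\dd t\le C(e_m^2+e_{m-1}^2).
\end{equation}

We now bound $\Var T$ from below.
Put $\tilde D_i=D_i/|J^*|$ and $E_i=\{t_{i-1},t_{i+2}\in J^*\}\in\G_i$.
On $E_i$, the variable $T+\tilde D_i^2/2$ is $\G_i$-measurable.
So $\Var T\ge c\,\E[\tilde D_i^4\1_{E_i}]$ by Lemma \ref{lem:gap}(ii).

By \eqref{fill}, the first and last quarters of $J^*$ each contain at least two points with probability $1-o(1)$. In that event $\sum_i\tilde D_i\1_{E_i}\ge1/2$.
Since $y\ge\xi$, Markov's inequality shows that, with probability at least $3/4$, at most $C\Lambda$ points lie above $\min J^*$.
Hence some index $i>m-C\Lambda$ has $\E[\tilde D_i\1_{E_i}]\ge c/\Lambda$, and $\Var T\ge c\Lambda^{-4}$.
This contradicts \eqref{small}, whose right side is $O(\exp(-c\Lambda^{1/24}))$.
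Therefore $A_\infty=1/4$ and $R\to1/16$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:V}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Chebyshev's inequality, $p=p(x)\to0$.
Let $X,X'$ be independent, with the law of $\lambda_n-x$ given $\lambda_n>x$, and put $\mu=\E X$.
Log-concavity of the tail makes $\E[\lambda_n-t\mid\lambda_n>t]$ nonincreasing in $t$. Comparison with $t=b-2\sigma$ gives $\mu\le4\sigma$.

The density $f$ is unimodal, and $[b-2\sigma,b+2\sigma]$ has more mass than $[b+2\sigma,b+6\sigma]$. So $f$ is nonincreasing beyond $b+6\sigma$.
Thus $X$ is eventually a mixture of uniform laws on intervals starting at $0$, and $\Var X\ge\mu^2/3$.
By Borell's lemma,
\begin{equation}\label{Isize}
 I(x)=\tfrac12p^2\,\E|X-X'|^\beta\asymp p^2\mu^\beta .
\end{equation}

Proposition \ref{prop:ratio} holds for every sequence $u\ge x$, hence uniformly in $u\ge x$.
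Since $\cp$ is decreasing, Lemma \ref{lem:pair} gives $p_2(x)\le(1+o(1))\cp(x)^\beta I(x)$.

For the reverse bound, let $\delta=\sqrt{\sigma(x-b)}$.
On $x<u<v<x+\delta$ we have $\cp(u)\sim\cp(x)$. Taking $t=(x+b)/2$ in Lemma \ref{lem:pair} shows that $\theta\to1$ uniformly there.
The region $v\ge x+\delta$ contributes to $I(x)$ at most
\[
 p^2\,\E[X^{\beta+1}]/\delta\le Cp^2\mu^{\beta+1}/\delta=o(I(x)).
\]
Hence $p_2(x)\sim\cp(x)^\beta I(x)$. By Lemma \ref{lem:second}, $(-1)^\beta(\widehat p-p)\sim p_2$.

Finally, Fubini's theorem gives
\[
 I(x)=\begin{cases}
 p(x)\int_x^\infty p(t)\dd t-\int_x^\infty p(t)^2\dd t&(\beta=1),\\[1mm]
 2p(x)\int_x^\infty(t-x)p(t)\dd t-\bigl(\int_x^\infty p(t)\dd t\bigr)^2&(\beta=2).
 \end{cases}
\]
The same formulas give $\widehat I$ in terms of $\widehat p$.
Each term is $O(p^2\mu^\beta)$, and $\widehat p(t)=p(t)(1+O(p(x)))$ uniformly for $t\ge x$ by Lemma \ref{lem:second}.
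By \eqref{Isize}, $\widehat I(x)\sim I(x)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:V}]
We use two known results.
First, $n^{2/3}(\lambda_1-a_V)$ and $n^{2/3}(\lambda_n-b_V)$ converge in law \cite[Corollary 2.2]{BEY14}.
Second, by \cite[Theorem 1.1]{BMP22}, for $z=b_V+\mathrm i\eta$ with $\eta>0$ below a fixed constant,
\begin{equation}\label{local}
 \E\Bigl|\sum_i\frac1{z-\lambda_i}-n\int\frac{\mu_V(\dd t)}{z-t}\Bigr|\le\frac C\eta .
\end{equation}
By the first result and log-concavity, $\sigma$, $a-a_V$ and $b-b_V$ are $O(n^{-2/3})$. So Theorem \ref{thm:main} applies.
Put $\delta=x-b_V$ and $\nu=\beta n\nu_V(x)$. Then $\nu\asymp n\sqrt\delta\gg1/\delta$.
It suffices to show that $I(x)\sim\beta p^2/(2\nu^\beta)$.

Let $x'=b_V+\delta/4$, so that $p(x')\to0$, and define
\[
 H(z)=\E\Bigl[\sum_i\frac1{z-\lambda_i}\Bigm|\lambda_n<x'\Bigr]-n\int\frac{\mu_V(\dd t)}{z-t}.
\]
We claim that $H=o(n\sqrt\delta)$ uniformly on $[x,x+\delta]$.
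If $\delta$ stays away from $0$, this follows from weak convergence of the mean spectral measure to $\mu_V$.

By passing to subsequences, it remains to treat $\delta\to0$.
For $\zeta$ in a compact subset of $\mathbb C\setminus(-\infty,1/4]$ and $t\le x'$, we have $|b_V+\delta\zeta-t|\ge c|b_V+\mathrm i\delta-t|$.
Take imaginary parts in \eqref{local} at $\eta=\delta$, and use the square-root decay of the density of $\mu_V$.
This gives $|H'(b_V+\delta\zeta)|\le Cn\delta^{-1/2}$.
The holomorphic functions $\zeta\mapsto H(b_V+\delta\zeta)/(n\sqrt\delta)$ thus have locally bounded derivatives.
They tend to $0$ on the positive imaginary axis by \eqref{local}. Vitali's theorem proves the claim.

By Lemma \ref{lem:order}(iii), uniformly in $v\ge x$,
\[
 f(v)\sim f^*(v):=w(v)\,Z_{n-1}\bigl(w(t)(v-t)^\beta\1(t<x')\bigr)/Z_n(w).
\]
Differentiate $\log f^*$, and apply Lemma \ref{lem:order}(ii) in the variable $y=1/(v-t)$, as in \eqref{mobius}.
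The means of $\sum_iy_i$ for $n-1$ and for $n$ points differ by at most $1/(v-x')$. Hence
\[
 (\log f^*)'(v)=-\beta n\nu_V(v)+\beta H(v)+O(1/\delta).
\]
It follows that $f(x+r/\nu)/f(x)\to e^{-r}$ for each $r\ge0$.
Log-concavity supplies an exponential majorant. So $\nu X$ converges with all moments to a standard exponential variable, where $X$ is as in the previous proof.
Now \eqref{Isize} gives $I(x)\sim\beta p^2/(2\nu^\beta)$.
\end{proof}

\end{document}
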